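# A sharp threshold for exactly contrast-invariant population codes under power-law Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic population code (PPC) is most useful when the posterior that it implies does not depend on nuisance variables like contrast (Ma et al. 2006). Shivkumar et al. (2018) found that the PPC they derived from neural samples lacks this invariance. They asked whether a richer image model, or more realistic sensory noise, could restore it. Here, we treat this question for all neural codes at once. We consider templates of equal norm, shown over an interval of contrasts, in white Gaussian noise whose variance is a finite positive combination of powers of contrast. If any exponent lies outside $[1,2]$, every exactly invariant code carries no information about the stimulus. If all exponents lie in $[1,2]$, the range from Poisson-like to Weber noise, an informative invariant code exists as soon as three image directions are orthogonal to the templates. With enough such directions, an exactly invariant linear PPC comes arbitrarily close to an observer who sees the image and is told its contrast. For contrast-independent noise we also bound the information in every approximately invariant code. The asymptotic constant in this bound is sharp when the templates lie in a hyperplane that misses the origin.

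## 1 Introduction

The same stimulus can reach the eye at many contrasts, and the reliability of the evidence changes accordingly. An area that interprets sensory responses must either infer the contrast or receive a code in which it can be ignored. The second option is a main attraction of linear PPCs,

$$p(s|\mathbf r)\;\propto\; g(s)\exp[\mathbf h(s)^\top\mathbf r].\tag{1}$$

Ma et al. (2006) showed that $g$ and $\mathbf h$ can be independent of contrast when response means and variances scale together.

In sampling models (Hoyer & Hyvärinen 2003), the response statistics instead follow from inference about the image. Shivkumar et al. (2018) connected the two views by decoding $s$ from the samples of a linear Gaussian model (see also Lange et al. 2023; Haefner et al. 2024). Their kernel $\mathbf h$ depends on contrast, and they left two possible remedies open. One is to change the brain's model, since simulations by Orbán et al. (2016) suggest approximate invariance for a Gaussian scale mixture. The other is to let the sensory noise depend on the input.

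Two noise laws have elementary solutions. If the variance is proportional to contrast (Poisson-like noise), the image itself is an invariant code. If it is proportional to squared contrast (Weber noise), the normalized image $\mathbf I/|\mathbf I|$ is one. We know of no earlier result that decides the other cases, or that limits what a change of image model can achieve.

We will work with white Gaussian noise whose variance is a sum of powers of contrast. First, we will show that a single exponent outside $[1,2]$ makes every exactly invariant code uninformative (Result 1). Second, we will construct an informative invariant code for every remaining law, given three image directions that contain only noise (Result 2). Third, we will show that with many such directions, exact invariance costs arbitrarily little (Result 3). Finally, we will bound approximate invariance under the additive noise of the original model (Result 4).

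## 2 A model of sensory noise and neural responses

The experimenter draws $s$ from a prior $\mu$ on a standard Borel space and presents a template $T(s)\in\mathbb R^d$ at contrast $c$:

$$p(\mathbf I|s,c)=\mathcal N\big(\mathbf I;\,cT(s),\,v(c)\mathbb 1\big),\qquad v(c)=\sum_i a_ic^{\gamma_i}.\tag{2}$$

The sum is finite, with $a_i>0$ and $\gamma_i\ge0$. Contrast ranges over $\mathcal C=[c_1,c_2]$, where $0<c_1<c_2$. We assume that $|T(s)|=1$, as for rotations of one pattern, and that $T(s)$ is not almost surely constant. Constant $v$ is the noise model of Shivkumar et al.

Let $V$ be a subspace of dimension $k\ge2$ that contains the templates, and let $y$ be the projection of $\mathbf I$ onto $V$. We call the other $m=d-k$ coordinates *blank*. For even-symmetric gratings, for instance, all odd-symmetric images are orthogonal to the templates.

We will use

$$\alpha=\frac cv,\qquad \beta=\frac1{2v},\qquad \zeta=\frac c{\sqrt v},\qquad\text{so that}\quad\alpha=\zeta\sqrt{2\beta}.$$

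Write $\mu_\theta(ds)\propto e^{\theta\cdot T(s)}\mu(ds)$. The ideal observer's posterior is then $p(\cdot|\mathbf I,c)=\mu_{\alpha y}$. The gradient of $\mu_\theta(A)$ is $\mathrm{Cov}(1_A,T)$, so in total variation distance

$$\|\mu_\theta-\mu_{\theta'}\|\le\min(1,|\theta-\theta'|).\tag{3}$$

A *code* is any response $r$ generated from $\mathbf I$, possibly at random. This includes any number of samples, correlated or not, from any generative model, as well as any function of those samples.

A code is *invariant* if a single readout $\tilde p(\cdot|r)$ is a version of $p(\cdot|r,c)$ for every $c\in\mathcal C$. Every PPC with contrast-independent $g$ and $\mathbf h$ has this property. An invariant code is *informative* if $\tilde p(\cdot|r)\ne\mu$ with positive probability. For finitely many responses, invariance follows from a factorization

$$P(r=j\,|\,T,c)=\phi_j(c)\,q_j(T).\tag{4}$$

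Below, $\xi$ is a standard normal vector. The letters $C$ and $\kappa$ denote positive constants that may depend on quantities already fixed, but not on $c$, $\beta$, $y$ or $T$.

## 3 Outside the Poisson–Weber range, invariant codes carry no information

Invariance says that for all events $A$ and $B$, and all $c\in\mathcal C$,

$$P_c(s\in A,\ r\in B)=E_c\big[1_B(r)\,\tilde p(A|r)\big].\tag{5}$$

Both sides integrate a bounded function of $(s,\mathbf I)$ against the density (2), so both are real analytic in $c>0$. Hence (5) holds for every $c>0$. This step uses only the formula for $v$. The actual noise outside $\mathcal C$ plays no role.

Suppose that the code is informative. Then there are $A$ and $\eta>0$ such that $B=\{r:\tilde p(A|r)\ge\mu(A)+2\eta\}$ has positive probability. By (5) and (3), for every $c>0$,

$$\mu(A)+2\eta\;\le\;E_c[\mu_{\alpha y}(A)\,|\,r\in B]\;\le\;\mu(A)+\eta+\frac{P_c(\alpha|\mathbf I|>\eta)}{P_c(r\in B)}.$$

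We have $\alpha|\mathbf I|\le\zeta^2+\zeta|\xi|$ and $Ee^{|\xi|^2/4}=2^{d/2}$. The numerator is therefore at most $2^{d/2}e^{-\eta^2/(16\zeta^2)}$ when $\zeta^2\le\eta/2$.

The function $P(r\in B|\mathbf I)$ has a positive integral over some ball $|\mathbf I|\le M$. The denominator is therefore at least $\kappa v^{-d/2}e^{-(M^2+c^2)/v}$. Using $1/v=\alpha^2/\zeta^2$, we obtain

$$\eta\;\le\;Cv^{d/2}\exp\Big(\zeta^2+\frac{M^2\alpha^2-\eta^2/16}{\zeta^2}\Big)\qquad\text{whenever }\zeta^2\le\eta/2.\tag{6}$$

If some $\gamma_i<1$, let $c\to0$. Then $\alpha,\zeta\to0$ while $v$ stays bounded. If some $\gamma_i>2$, let $c\to\infty$. Then $\alpha\to0$, $\zeta^{-2}$ grows like a positive power of $c$, and $v$ grows polynomially. In both cases the right side of (6) tends to zero, a contradiction.

**Result 1.** *In model (2), if some exponent $\gamma_i$ lies outside $[1,2]$, then no invariant code is informative.*

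In particular, a constant term in $v$, however small, rules out an informative and exactly invariant PPC for every image model, including the Gaussian scale mixture.

## 4 Inside the range, blank directions allow informative invariant codes

We now assume that all $\gamma_i\in[1,2]$. We will first design response probabilities that depend on the unknown $\beta$, and then use the blank coordinates to remove that dependence exactly. This requires the design to be holomorphic on the half-plane $\mathbb H=\{\operatorname{Re}\beta>0\}$.

### Complex contrasts

On $\operatorname{Re}c>0$ we have $\operatorname{Re}v'(c)>0$, so $v$ is injective there. If $\arg c=\vartheta\in[0,\pi/2]$, every term of $v(c)$ has argument in $[\vartheta,2\vartheta]$. Therefore

$$\arg v(c)\in[\vartheta,2\vartheta],\qquad v(|c|)/\sqrt2\le|v(c)|\le v(|c|),$$

and symmetrically below the real axis.

Thus $\operatorname{Re}v\le0$ on the imaginary axis, and $v\to\infty$ at infinity. The nonempty open set $v(\mathbb H)\cap\mathbb H$ is consequently closed in $\mathbb H$, so it equals $\mathbb H$. This makes $c$, $\alpha$ and $\zeta$ holomorphic functions of $\beta\in\mathbb H$. Both $|\arg\alpha|$ and $|\arg\zeta|$ are at most $|\arg v|/2$, so

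$$\alpha,\zeta\in\Sigma=\{z\ne0:|\arg z|<\pi/4\}.$$

For real contrasts, $\alpha$ is nonincreasing and $\zeta$ is nondecreasing in $c$. Comparing $c$ with $|c|$ gives

$$\begin{aligned}|\alpha|\le C,\quad|\zeta|\ge\kappa&\qquad\text{for }|\beta|\le1,\\ |\alpha|\ge\kappa,\quad|\zeta|\le C&\qquad\text{for }|\beta|\ge1.\end{aligned}\tag{7}$$

Also, $c\to0$ as $|\beta|\to\infty$.

### Replacing the unknown variance

Call a function $F(y,\beta)$, measurable in $y$, *tame of order $b\ge0$* if it is holomorphic in $\beta\in\mathbb H$, real for real $\beta$, and satisfies

$$|F(y,\beta)|\le M(|\beta|/\operatorname{Re}\beta)^b$$

for some $M$ independent of $y$.

Let $W$ be the sum of squares of the first $2n+2$ blank coordinates, where $2n$ is an integer and $n>b$. It is independent of $y$ and has density $\beta^{n+1}w^ne^{-\beta w}/\Gamma(n+1)$. Following the classical inverse Laplace approach to unbiased estimation (e.g. Tate 1959), define the real function

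$$\widehat F(y,w)=\frac{\Gamma(n+1)}{2\pi i}\int_{\operatorname{Re}z=n}e^zz^{-n-1}F(y,z/w)\,dz.$$

Substitute $z=wu$ and move the line to $\operatorname{Re}u=\beta/2$. Fubini's theorem, followed by closing the contour to the right, gives

$$E\big[\widehat F(y,W)\,\big|\,y\big]=\frac{\beta^{n+1}}{2\pi i}\int\frac{u^{-n-1}F(y,u)}{\beta-u}\,du=F(y,\beta).\tag{8}$$

On $z=n(1+ix)$, the weight multiplying $F$ has modulus $O(\sqrt n)(1+x^2)^{-(n+1)/2}dx$, by Stirling's formula. So $\widehat F$ is bounded. The weight integrates to one, and Cauchy's estimate gives

$$\big|F\big(y,(1+ix)n/w\big)-F(y,n/w)\big|\le C_bM|x|(1+x^2)^{b/2}.$$

Integrating over $x$, we find

$$\sup_{y,w}\big|\widehat F(y,w)-F(y,n/w)\big|\le C_bM/\sqrt n\qquad(n\ge2b+2).\tag{9}$$

### Undoing the angular blur

Write $y=\rho\omega$ with $|\omega|=1$, and put

$$\langle F\rangle=\int F(y,\beta)\,e^{-\beta\rho^2+\alpha T\cdot y}\,dy,\qquad \Phi(z)=\int_{S^{k-1}} e^{z\omega_1}d\omega.$$

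Then $EF=Z\langle F\rangle$, where $Z=(\beta/\pi)^{k/2}e^{-\zeta^2/2}$ does not depend on $T$.

We use standard facts about the modified Bessel functions $\mathcal I_a$, $a\ge0$ (Watson 1944). They have no zeros in $\mathbb H$. They are asymptotic to a multiple of $z^a$ at zero, and to $e^z/\sqrt{2\pi z}$ at infinity in $\Sigma$. With $\nu=k/2-1$, we have $\Phi=(2\pi)^{k/2}z^{-\nu}\mathcal I_\nu$ and $\Phi'/\Phi=\mathcal I_{\nu+1}/\mathcal I_\nu$. For a spherical harmonic $Y_l$ of degree $l$, the Funk–Hecke formula reads

$$\int Y_l(\omega)e^{z\omega\cdot T}d\omega=\Phi(z)\frac{\mathcal I_{\nu+l}(z)}{\mathcal I_\nu(z)}Y_l(T).$$

For a polynomial $q=\sum_{l\le L}Y_l$ on the sphere, define $q^\sharp(\omega,z)=\sum_lY_l(\omega)\,\mathcal I_\nu(z)/\mathcal I_{\nu+l}(z)$. For $z\in\Sigma$ it follows that

$$\begin{gathered}\int q^\sharp(\omega,z)e^{z\omega\cdot T}d\omega=\Phi(z)q(T),\\ |q^\sharp|\le C\|q\|_\infty(1+|z|^{-L}),\qquad|\Phi(z)|\asymp(1+|z|)^{-(k-1)/2}e^{\operatorname{Re}z}.\end{gathered}\tag{10}$$

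Moreover, $q^\sharp\to q$ uniformly as $z\to+\infty$.

For $R\ge1$, consider the shell function

$$S_R[q]=1_{R\le\rho\le R+1}\,\frac{e^{\beta\rho^2}q^\sharp(\omega,\alpha\rho)}{\rho^{k-1}\Phi(\alpha\rho)}.$$

By (10) and $\operatorname{Re}\alpha\ge|\alpha|/\sqrt2$, it satisfies

$$\langle S_R[q]\rangle=q(T),\qquad|S_R[q]|\le C\|q\|_\infty(1+|\alpha|^{-L})\,e^{(R+1)^2\operatorname{Re}\beta-\frac R2\operatorname{Re}\alpha}.\tag{11}$$

This mean factorizes as in (4). However, $S_R[q]$ can be negative and is unbounded in $\beta$, so it is not yet a response probability.

### Controlling the gain

For integers $\lambda\ge0$, let $U_\lambda=\langle1_{\rho\ge R}(1-e^{-\alpha\rho})^\lambda\rangle$, which does not depend on $T$. Put $N_\lambda=U_\lambda/D$, with the zero-free normalizer

$$D=\beta^{-k/2}(1+\beta)^{k/2-1}\,\Phi(\alpha R)\,e^{\zeta^2/2-\beta R^2}.$$

We need three properties:

- **(G1)** Each $N_\lambda$ is bounded on $\mathbb H$.
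- **(G2)** $|N_1|\ge\kappa$ when $|\beta|$ is sufficiently small or sufficiently large.
- **(G3)** $N_0\ge\kappa$ for all real $\beta>0$.

The last follows from the second by continuity, since $N_0\ge N_1>0$ on the real axis.

For $|\beta|\le1$, equation (7) gives $|D|\asymp|\beta|^{-k/2}|e^{\zeta^2/2}|$, and $|e^{\zeta^2/2}|\ge1$. The ball $\rho<R$ contributes $O(1)$ to the integral over all $y$. Rescaling that integral for real $\beta$ and continuing analytically yields

$$U_\lambda=(\pi/\beta)^{k/2}\Big(e^{\zeta^2/2}+\sum_{j=1}^\lambda\binom\lambda j(-1)^jEe^{\zeta(\xi_1-j|\xi|)}\Big)+O(1).$$

Since $\operatorname{Re}\zeta$ is bounded below by a positive constant, each expectation has modulus at most $1-\kappa$. This proves (G1) and (G2) in this region.

For $|\beta|\ge1$, we have $|D|\asymp|\beta^{-1}\Phi(\alpha R)e^{-\beta R^2}|$. Put $\Psi(z)=(1-e^{-z})^\lambda\Phi(z)$. Substituting $\rho^2=R^2+u/\beta$ for real $\beta$, and again continuing analytically, gives

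$$U_\lambda=\frac{e^{-\beta R^2}}{2\beta}\int_0^\infty e^{-u}\Big(R^2+\frac u\beta\Big)^{k/2-1}\Psi(z_u)\,du,\qquad z_u=\sqrt{\alpha^2R^2+2u\zeta^2}.$$

Both $z_u$ and $\alpha R$ lie in $\Sigma$, so $|z_u+\alpha R|\ge\max(|z_u-\alpha R|,|\alpha|R)$. Hence

$$|z_u-\alpha R|\le\min\big(|\zeta|\sqrt{2u},\ 2u|c|/R\big).$$

The first bound and (10) give $|\Psi(z_u)|\le C|\Phi(\alpha R)|e^{C\sqrt u}$, which proves (G1).

The second bound gives $\Psi(z_u)/\Psi(\alpha R)\to1$ as $|\beta|\to\infty$, because $\Psi'/\Psi$ is bounded on $\Sigma$ away from zero. By (7), $|\Psi(\alpha R)|\asymp|\Phi(\alpha R)|$. Dominated convergence now yields $U_\lambda\sim R^{k-2}\Psi(\alpha R)e^{-\beta R^2}/(2\beta)$, which proves (G2).

### Three blank directions

Choose $\mathbf e\in V$ such that $q(T)=\mathbf e\cdot T$ is not almost surely constant, and take $R=1$. Define

$$F_1=1_{\rho\ge1}(1-e^{-\alpha\rho})\,q^\sharp(\omega,\alpha\rho),\qquad F_2=\psi\,S_1[q],\qquad\psi=\frac{\alpha\,e^{-4\beta}}{(1+\alpha)(1+\beta)}.$$

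By (10) and (11), both are bounded, with $\langle F_1\rangle=DN_1q$ and $\langle F_2\rangle=\psi q$.

The estimates of $D$ show that $|\psi/D|$ is bounded on $\mathbb H$. It is bounded below wherever $|\beta|$ is bounded away from zero and infinity. Together with (G2), this gives $|N_1|+|\psi/D|\ge\kappa$ on all of $\mathbb H$.

The corona theorem (Carleson 1962) states that if $f_1,f_2$ are bounded and holomorphic on a disc or half-plane, and $|f_1|+|f_2|\ge\kappa$, then $G_1f_1+G_2f_2=1$ for some bounded holomorphic $G_1,G_2$. Apply it to $N_1$ and $\psi/D$. Averaging $G_i(\beta)$ with $\overline{G_i(\bar\beta)}$ makes $G_i$ real on the real axis.

The function $F=N_0(G_1F_1+G_2F_2)$ is then tame of order zero. It vanishes for $\rho<1$, and $\langle F\rangle=U_0q$. We can apply (8) with $n=1/2$, which uses three blank coordinates.

Let the code respond $0$ if $\rho<1$. Otherwise let it respond $\pm1$ with probabilities $(1\pm\epsilon\widehat F(y,W))/2$, where $\epsilon>0$ is small enough that these stay above $1/4$. Then

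$$P(r=\pm1|T,c)=\tfrac12ZU_0\,(1\pm\epsilon\,\mathbf e\cdot T),\qquad P(r=0|T,c)=1-ZU_0.$$

This has the form (4) and depends on the stimulus. Combining it with Result 1 gives the threshold.

**Result 2.** *In model (2) with $m\ge3$ blank directions, an informative invariant code exists if and only if all exponents $\gamma_i$ lie in $[1,2]$.*

### Prescribing the likelihoods

The code above may carry little information. To do better, we need nonnegative functions with prescribed likelihoods.

Let $q_j$ be finitely many polynomials of degree at most $L$, all positive on the sphere. For every sufficiently large $R$, we will find tame functions $H_j$, a constant $M\ge1$ and a common gain $\phi$ such that

$$EH_j=\phi(c)\,q_j(T),\qquad 1_{\rho\ge R}\le H_j\le M\,1_{\rho\ge R}\quad\text{for all real }\beta>0.\tag{12}$$

After a common rescaling we may assume $q_j\ge2$. Choose $z_0>0$ such that $q_j^\sharp(\omega,z)\ge1$ for all $z\ge z_0$. For large $R$,

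$$P_c(\alpha\rho\ge2z_0\,|\,\rho\ge R)\ge\kappa\qquad\text{for all }c>0.$$

Indeed, by (7) this probability equals one when $\beta\ge1$. When $\beta\le1$ it is at least the unconditional probability, which is at least $P(\zeta\xi_1\ge2z_0)\ge\kappa$.

For $\lambda\ge L$, set

$$H_j=1_{\rho\ge R}\Big[N_0\,(1-e^{-\alpha\rho})^\lambda\big(q_j^\sharp(\omega,\alpha\rho)-1\big)+N_\lambda\Big].$$

This is bounded on $\mathbb H$ by (10) and (G1). Since $N_\lambda U_0=N_0U_\lambda$, we have $\langle H_j\rangle=N_0U_\lambda\,q_j(T)$.

For real $\beta$, the ratio $N_\lambda/N_0$ is the conditional mean of $(1-e^{-\alpha\rho})^\lambda$ given $\rho\ge R$. The first term in the bracket can be negative only when $\alpha\rho<z_0$. So the bracket is at least

$$N_0\big[\kappa(1-e^{-2z_0})^\lambda-C(1-e^{-z_0})^{\lambda-L}\big],$$

with constants independent of $\lambda$. For a large fixed $\lambda$, (G3) bounds this below by a positive constant. Rescaling gives (12).

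### Approaching the ideal observer

We will start from a code that is accurate at one contrast and repair it at all others. Fix $c_*\in\mathcal C$ and $\epsilon>0$, and mark values at $c_*$ with a star. Choose $R_0$ with $P_{c_*}(\rho>R_0)\le\epsilon$.

When $\rho\le R_0$, draw independent spike counts $j_i\sim\mathrm{Binomial}\big(L_0,(1+y_i/R_0)/2\big)$ for $i=1,\dots,k$. Let $A_j(y)$ be the probability of the count vector $j$, with $A_j=0$ for $\rho>R_0$. Define a vector $\theta_j$ with entries $\alpha_*R_0(2j_i/L_0-1)$. For large $L_0$,

$$\sum_jA_j(y)\,|\theta_j-\alpha_*y|\le\alpha_*R_0\sqrt{k/L_0}\le\epsilon.$$

By the Funk–Hecke formula, $Q_j(T,\beta)=\langle A_j\rangle$ is a polynomial on the sphere of degree at most $L=kL_0$. It is holomorphic in $\beta$, with $|Q_j|\le Ce^{R_0\operatorname{Re}\alpha}$.

Our target likelihoods are $q_j=Q_j(\cdot,\beta_*)$. They are positive, and their sum does not depend on $T$. Take $H_j$ and $M$ from (12), with $R\ge2R_0$, and put $\tau=1/(4M(L_0+1)^k)$.

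The required correction is $\Delta_j=S_R[q_j-Q_j(\cdot,\beta)]$. By (7) and (11),

$$|\Delta_j|\le C(1+|\beta|^{-L/2})\,e^{(R+1)^2\operatorname{Re}\beta}.\tag{13}$$

It tends to zero uniformly in $y$ as $\beta\to\beta_*$. Choose $\eta\in(0,1/2)$ such that $|\Delta_j|\le\tau$ for real $\beta$ with $|\beta/\beta_*-1|\le2\eta$.

To control the other contrasts we introduce a gate. Let $G$ be the event that the mean square of the first $m'$ blank coordinates lies between $(1-\eta)v_*$ and $(1+\eta)v_*$. Let $\chi(\beta)$ be its probability. For real $\beta$ with $|\beta/\beta_*-1|>2\eta$, the chi-square Chernoff bound gives

$$\chi(\beta)\le(xe^{1-x})^{m'/2}.$$

Here $x=(1-\eta)\beta/\beta_*$ if $\beta>\beta_*$, and $x=(1+\eta)\beta/\beta_*$ otherwise. In both cases $x$ is bounded away from one.

A fixed power of $xe^{1-x}$ cancels the growth in (13) at both ends, and the remaining powers tend to zero uniformly. Hence, for large $m'$, we have $|\chi\Delta_j|\le\tau$ for all real $\beta>0$, and also $\chi(\beta_*)\ge1-\epsilon$.

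The gamma density extends $\chi$ holomorphically to $\mathbb H$, with $|\chi|\le C|\beta|^{m'/2}e^{-m'v_*\operatorname{Re}\beta/2}$. By (13), $\chi\Delta_j$ is therefore tame of order $m'/2$ once $m'$ is large. We now fix $m'$.

The tame function $F_j=\chi\Delta_j+2\tau H_j$ vanishes for $\rho<R$. For $\rho\ge R$ and real $\beta$, it lies in $[\tau,3\tau M]$. By (9), a large enough $n$ gives $0\le\widehat F_j\le4\tau M$.

Let the code respond $j$ with probability

$$K_j=1_G\,A_j(y)+\widehat F_j(y,W),$$

and stay silent otherwise. The two terms have disjoint supports in $y$, and each sums over $j$ to at most one, so this is a valid code. By (8), (11) and (12),

$$EK_j=\chi ZQ_j+\chi Z(q_j-Q_j)+2\tau\phi q_j=(\chi Z+2\tau\phi)\,q_j(T).$$

The probability of silence does not depend on $T$, because $\sum_jq_j$ does not. Thus (4) holds exactly.

Assign $\theta=0$ to silence, and define

$$e(c)=\sup_{T\in V,\,|T|=1}E_{T,c}\min(1,|\theta_r-\alpha y|).$$

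By construction $e(c_*)\le3\epsilon$. Since $e$ is continuous, $e<4\epsilon$ in a neighborhood of $c_*$. Finitely many such neighborhoods cover $\mathcal C$, each with its own code.

Because $v$ is strictly increasing, the mean square of further, unused blank coordinates estimates $c$ consistently and uniformly on $\mathcal C$. With enough of them we can select a neighborhood that contains $c$ with probability at least $1-\epsilon$. The final code reports the selected index together with the response of the corresponding code. The selection contributes a factor that depends only on $c$, so (4) is preserved, and now $e\le5\epsilon$ on $\mathcal C$.

Finally, $\tilde p(\cdot|r)=E_c[\mu_{\alpha y}|r]$. By (3) and convexity, both $\mu_{\alpha y}$ and $\tilde p(\cdot|r)$ lie within expected distance $e(c)$ of $\mu_{\theta_r}$. Renaming $10\epsilon$ as $\epsilon$, we conclude:

**Result 3.** *In model (2), let all exponents lie in $[1,2]$ and let $\epsilon>0$. There is an $m_0=m_0(k,v,\mathcal C,\epsilon)$ such that, for $m\ge m_0$, some code with finitely many responses is exactly invariant and satisfies*

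$$E_c\big\|\tilde p(\cdot|r)-p(\cdot|\mathbf I,c)\big\|\le\epsilon\qquad\text{for all }c\in\mathcal C.$$

*The same code works for every prior and every family of unit templates in $V$.*

### Interpretation as neural samples

The codes of Results 2 and 3 can be produced by sampling. They use the first two blank coordinates only through their sum of squares. The polar angle of that pair is uniform and independent of everything else used, so it can supply all of the randomization. The response then becomes a function $f(\mathbf I)$.

Discard responses of probability zero, and assign a pool of binary neurons to each remaining response $j$. Let the brain's generative model activate exactly one neuron. If that neuron belongs to pool $j$, the model draws the image from a density that is positive exactly on $\{f=j\}$.

Every posterior sample then activates one neuron in pool $f(\mathbf I)$. Give the neurons of pool $j$ the kernel $h(s)=\log q_j(T(s))$. For any number of samples $t$, with mean $\bar{\mathbf x}$,

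$$p(ds\,|\,\mathbf x^{(1,\dots,t)},c)\;\propto\;\mu(ds)\exp[\mathbf h(s)^\top\bar{\mathbf x}].$$

This is the linear PPC (1), with no dependence on contrast.

## 5 Additive noise limits approximate invariance

We now return to constant noise and choose units in which $v=1$. For any code, define

$$\delta=\inf_{\tilde p}\,\sup_{c\in\mathcal C}E_c\|p(\cdot|r,c)-\tilde p(\cdot|r)\|,\qquad J=\sup_{c\in\mathcal C}E_c\|p(\cdot|r,c)-\mu\|.$$

Here $\delta$ is the error of the best readout that ignores contrast, and $J$ measures how far the response moves the posterior. Ignoring the response altogether shows that $\delta\le J$. We ask how much smaller $\delta$ can be.

Put

$$\Lambda=\frac{\sqrt{c_2}+\sqrt{c_1}}{\sqrt{c_2}-\sqrt{c_1}}.$$

Let $\mathsf T_n$ be the Chebyshev polynomial rescaled to $\mathcal C$. Then $|\mathsf T_n|\le1$ on $\mathcal C$, and $|\mathsf T_n(0)|=(\Lambda^n+\Lambda^{-n})/2$. No real polynomial of degree at most $n$ that is bounded by one on $\mathcal C$ has larger modulus at zero.

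Fix a readout with error at most $\delta'$. For measurable $F(s,r)\in[0,1]$ and any real $c$, let

$$G(c)=E_c\Big[F(s,r)-\int F(s',r)\,\tilde p(ds'|r)\Big].$$

Then $|G|\le\delta'$ on $\mathcal C$. Differentiating the Gaussian density $n$ times inserts the Hermite polynomial $\mathrm{He}_n(T\cdot\xi)$, so $|G^{(n)}|\le\sqrt{n!}$.

Applying the Chebyshev bound to the Taylor polynomial of degree $n-1$ at zero gives

$$|G(0)|\le\Lambda^n\big(\delta'+c_2^n/\sqrt{n!}\big).$$

At $c=0$, stimulus and response are independent, so the supremum of $G(0)$ over $F$ is $E_0\|\tilde p(\cdot|r)-\mu\|$.

For each $s$ and each $b>1$, the likelihood ratio between contrasts $c$ and $0$ has $L^b$ norm $e^{(b-1)c^2/2}$. Hölder's inequality therefore transfers the bound back to $\mathcal C$. Using the triangle inequality and letting $\delta'\downarrow\delta$, we find

$$J\le\delta+e^{bc_2^2/2}\Big[\Lambda^n\Big(\delta+\frac{c_2^n}{\sqrt{n!}}\Big)\Big]^{1-1/b}\qquad(n\ge1,\ b>1).\tag{14}$$

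For small $\delta$, put $\ell=\log(1/\delta)$ and $b=\sqrt\ell$. Take the least $n$ with $c_2^n/\sqrt{n!}\le\delta$. Then $n\sim2\ell/\log\ell$, and (14) gives

$$\log(J/\delta)\le(2\log\Lambda+o(1))\,\ell/\log\ell.\tag{15}$$

### A single binary neuron attains the bound

Suppose that $\mathbf e\cdot T(s)=u_0>0$ for all $s$ and some unit vector $\mathbf e$. This holds, for example, for linearly independent templates. Choose a unit vector $\mathbf e'\perp\mathbf e$ such that $\mathbf e'\cdot T(s)$ is not almost surely constant. The constants below do not depend on $n$.

Define $P(c)=\sum_{j<n}P_jc^j$ by $1-cP(c)=\mathsf T_n(c)/\mathsf T_n(0)$. Then $|P_j|\le C^n$, and $|1-cP(c)|\le2\Lambda^{-n}$ on $\mathcal C$. The statistic

$$X=(\mathbf e'\cdot\mathbf I)\sum_{j<n}P_j\,u_0^{-j}\,\mathrm{He}_j(\mathbf e\cdot\mathbf I)$$

has mean $cP(c)\,\mathbf e'\cdot T(s)$.

Write $Y=|\mathbf e\cdot\mathbf I|+|\mathbf e'\cdot\mathbf I|$. The formula $\mathrm{He}_j(x)=E(x+i\xi_1)^j$ gives $|X|\le C^n(Y+\sqrt n)^n$, and hence $\|X\|_2\le(C\sqrt n)^n$.

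The truncation $\tilde X=X\,1_{Y\le\sqrt n\log n}$ is bounded by $B_n=(C\sqrt n\log n)^n$. By Cauchy–Schwarz, it changes the mean by at most $(C\sqrt n)^ne^{-\kappa n\log^2n}$, which is below $\Lambda^{-n}$ for large $n$.

Let one neuron fire with probability $(1+\tilde X/B_n)/2$. Uniformly in $s$ and $c\in\mathcal C$,

$$\Big|P(r=1|s,c)-\frac12-\frac{\mathbf e'\cdot T(s)}{2B_n}\Big|\le\frac{2\Lambda^{-n}}{B_n}.$$

So the joint law of $(s,r)$ is within $2\Lambda^{-n}/B_n$ of a law that does not depend on $c$. Reading out the posterior of that law has error at most $\delta_n=4\Lambda^{-n}/B_n$. The same display gives $J\ge\kappa/B_n$ for large $n$.

Given a small $\delta$, take the least $n$ with $\delta_n\le\delta$. Then $n\sim2\ell/\log\ell$ and $\delta/\delta_n=O(n)$. Hence $\log(J/\delta)\ge n\log\Lambda-O(\log n)$, which matches (15).

**Result 4.** *In model (2) with $v=1$, every code in every dimension obeys (14). For fixed $\mathcal C$ and $\delta\to0$, a code with invariance error at most $\delta$ has*

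$$J\le\delta^{\,1-\frac{2\log\Lambda+o(1)}{\log\log(1/\delta)}}.$$

*If the templates lie in a hyperplane that misses the origin, the constant $2\log\Lambda$ cannot be reduced.*

### High signal-to-noise ratio

Equation (14) also limits codes that carry substantial information. Fix $c_2/c_1$ and suppose that $J\ge J_0>0$. Taking $b=2$ and $n$ a large multiple of $1+c_2^2$ gives

$$\delta\ge e^{-C(1+c_2^2)},$$

where $C$ depends only on $J_0$ and $c_2/c_1$.

For finitely many stimuli with distinct templates, the exponent has the right order at high contrast. Reporting the nearest template keeps $J$ bounded away from zero, and its $\delta$ is at most its error probability, which is at most $Ce^{-\kappa c_1^2}$.

## 6 Discussion

Within model (2), and given three blank directions, the sensory noise alone decides whether an informative code can be exactly contrast invariant. The two remedies raised by Shivkumar et al. (2018) therefore fare differently. Under their noise model, no change of image model gives exact invariance with any information, and (14) limits how closely it can be approached. A change of noise can succeed, and it does so throughout the range between the Poisson-like and Weber laws.

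For example, variances of the form $ac+a'c^2$, familiar from modulated Poisson models (Goris et al. 2014), admit informative invariant codes. Adding any constant removes all of them. This matters because variability in retinal ganglion cells has been reported to be largely independent of contrast (Croner et al. 1993).

Our methods have precedents in the statistics of nuisance parameters. Result 1 is in the spirit of Dantzig (1940), who ruled out nontrivial fixed-sample tests of a normal mean whose power is free of the variance. Stein (1945) used a variance estimate to remove such dependence in a two-stage design. Wijsman (1958) and Linnik (1968) built exact tests in incomplete exponential families through Laplace transforms, and Linnik also used ideals of holomorphic functions. In our problem the likelihood must factorize over all stimuli and contrasts, with the gain left free. A $1/\log\log$ exponent like that of Result 4 was found by Jung & Gao (2026) when comparing distances between Gaussian mixtures, also using Hermite and Chebyshev polynomials.

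The constructed samplers establish what is possible and are not proposed as models of V1. We have not determined the growth of $m_0$, the case of fewer than three blank directions, or the invariance error of any particular Gaussian scale mixture. The threshold also concerns exact invariance. For a nonconstant variance outside the Poisson–Weber range, blank directions still reveal the contrast, and Result 1 does not exclude good approximate invariance there.
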